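# Horizon-Free Reinforcement Learning without Explicit Exploration: the Power of Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for tabular Markov decision processes (MDPs) whose regret is independent of the horizon $H$ reserve episodes or steps for collecting samples. This paper asks whether the two standard exploration principles need such help. Optimistic value iteration does: on a four-state MDP, its regret over $K$ episodes is at least of order $\min\{K/\mathrm{polylog}\,K,\ \log H/\log\log H\}$. Posterior sampling does not. For every prior over MDPs with $S$ states and $A$ actions, its Bayesian regret is $\tilde O(\sqrt{SAK}+S^3A^2)$, with no dependence on $H$, when each sampled model is solved by a short sequence of stationary policies. With exact planning the leading term is the same, and $H$ enters only through $\log\log H$ in the lower-order term. The proof replaces the usual pigeonhole bound by an argument that counts records among posterior samples.

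## 1 Introduction

We study episodic time-homogeneous MDPs with total reward at most $1$. Jiang and Agarwal (2018) asked whether long horizons make such problems hard to learn. They do not: Zhang, Ji and Du (2022) gave a polynomial regret bound free of $H$, and Zhou, Zhang, Fazel and Du (2026) made its leading term optimal up to logarithms.

Both papers identify the same obstacle. A standard analysis bounds the sum of $1/N_k(s_h,a_h)$ over all episodes $k$ and steps $h$, where $N_k$ counts earlier visits. A count can double $\log(KH)$ times, so the pigeonhole principle costs $\log H$. To avoid this, both algorithms contain a dedicated sample-collection routine. Neither paper shows that the standard algorithms fail without one. We therefore ask:

> *Is the pigeonhole term a real cost of optimism and of posterior sampling, or can one of them be horizon-free without explicit exploration?*

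| Paper | Regret, up to logarithms | Guarantee | Explicit exploration |
|---|---|---|---|
| Zhang et al. (2021) | $(\sqrt{SAK}+S^2A)\,\mathrm{polylog}\,H$ | worst case | no |
| Zhang et al. (2022) | $\sqrt{S^9A^3K}$ | worst case | yes |
| Zhou et al. (2026) | $\sqrt{SAK}+S^8A^3$ | worst case | yes |
| Theorem 2(a) | $\sqrt{SAK}+S^4A^2\log\log H$ | Bayesian, any prior | no |
| Theorem 2(b) | $\sqrt{SAK}+S^3A^2$ | Bayesian, any prior | no |

Table 1: Upper bounds for time-homogeneous tabular MDPs.

### 1.1 Our Results

The two principles behave differently. Optimistic value iteration and its width $\ell$ are defined in Section 2.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $\ell\ge1$ and $K,H\ge C\ell^6$. On some MDP with four states, at most three actions per state and total reward at most $1$, every optimistic value iteration of width $\ell$ has expected regret at least*
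$$C^{-1}\min\Big\{\frac K{\ell^2},\ \frac{\log H}{\log\log H}\Big\}.$$

**Theorem 2.** *For every prior satisfying Assumption 1, the Bayesian regret of posterior sampling (Algorithm 1) is at most*

*(a) $C\sqrt{SAK}\log(SAK)+CS^4A^2(\log\log H)\log^5(SAK\log\log H)$ with the exact planner;*

*(b) $C\sqrt{SAK}\log(SAK)+CS^3A^2\log^5(SAK)$ with the staged planner.*

Three remarks are in order. First, Theorem 1 allows arbitrary tie-breaking. It covers MVP (Zhang et al., 2021) and the second stage of Zhang et al. (2022) run without initial samples, both with logarithmic $\ell$. Thus the first stage of the latter algorithm cannot be deleted.

Second, Theorem 2(a) concerns the unmodified textbook algorithm. The prior may correlate all transition probabilities and may depend on $H$.

Third, Theorem 2 is an average over a prior that the learner knows and whose posteriors it can sample. It does not give a worst-case guarantee for a fixed prior.

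### 1.2 Related Work

**Dependence on Horizon.** Wang et al. (2020) and Zhang et al. (2021) reduced the dependence to $\mathrm{polylog}\,H$. Li et al. (2021) removed it at a cost exponential in $S$. The polynomial bounds appear in Table 1. A recent preprint (arXiv:2612.21737) separates this setting from contextual bandits, whose rate is $\sqrt{SAK}$.

**Posterior Sampling.** The method goes back to Thompson (1933) and, for MDPs, to Strens (2000). Osband et al. (2013) proved a bound proportional to $S\sqrt{AK}$ for general priors. Osband and Van Roy (2017) obtained one proportional to $\sqrt{SAK}$ for Dirichlet priors. Both bounds depend on $H$, and we know of no earlier horizon-free bound for this method. A common proof strategy transfers the analysis of an optimistic algorithm (Russo and Van Roy, 2014). Theorem 1 shows that for optimistic value iteration there is no horizon-free analysis to transfer.

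**Comparison with Zhang et al. (2022) and Zhou et al. (2026).** From the first paper we take the division of transitions into known and unknown ones, the cut model, and the multiplicative stability of stationary policies. From the second we take the total-deviation potential and the discretization of monotone value functions. The new ingredient is Lemma 5, which shows that posterior sampling collects by itself the samples that those papers collect deliberately. Its use of two independent posterior samples is related to the information ratio of Russo and Van Roy (2016), but no entropy appears.

## 2 Preliminaries

**Notations.** The letter $C$ denotes absolute constants. We assume $K\ge2$ and $H\ge16$. For a distribution $p$ and a vector $f$, let $\mathbb V(p,f)=p(f-pf)^2$ and $\mathbb D(p,f)=p|f-pf|$. Two kernels are *$\epsilon$-close* if corresponding entries differ by a factor of at most $e^\epsilon$.

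**Episodic Tabular MDP.** The reward $r(s,a)\ge0$ and the initial distribution $\mu$ are known, and the kernel is unknown. A trajectory $\tau$ consists of transitions $e_h=(s_h,a_h,s_{h+1})$ for $h\le H$. The optimal values $V^*_{P,h}$ are non-increasing in $h$. We write $W(P,\pi)$ for the expected total reward of $\pi$ under $P$.

**Assumption 1.** *Every kernel $P$ in the support of the prior satisfies $\max_sV^*_{P,1}(s)\le1$.*

**Regret.** With $P^*$ drawn from the prior, the Bayesian regret is $\sum_{k\le K}\mathbb E[\mu V^*_{P^*,1}-W(P^*,\pi_k)]$. For a fixed MDP, the same expression is the expected regret.

Let $\mathcal H_k$ be the history before episode $k$, and let $\tau_k$ be the trajectory of that episode. Let $n_k(e)$ count earlier uses of the transition $e$, and let $N_k(s,a)$ be one plus the number of earlier visits to $(s,a)$. Put
$$X_k(\tau)=\sum_{h=1}^H\frac1{N_k(s_h,a_h)}.$$

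**Optimistic Value Iteration.** Such an algorithm acts greedily with respect to values of the form
$$Q_h(s,a)=\min\{1,\ r(s,a)+P_{s,a}V_{h+1}+b_{s,a}(V_{h+1})\},\qquad V_h(s)=\max_aQ_h(s,a),\qquad V_{H+1}=0.$$
Here $P$ is the true kernel, and the *surplus* $b$ is the difference between the algorithm's backup and the true one. The map $b_{s,a}$ may depend on the data but not on $h$.

The algorithm has *width $\ell$* on an MDP if the following hold with probability at least $0.9$, for all episodes, all pairs and all $V,V'\in[0,1]^S$, where $N=N_k(s,a)$.

- (O1) $0\le b_{s,a}(V)\le\ell\sqrt{(\mathbb V(P_{s,a},V)+r(s,a))/N}+\ell/N$.
- (O2) $|b_{s,a}(V)-b_{s,a}(V')|\le\ell\|V-V'\|_\infty/\sqrt N$.
- (O3) If $P_{s,a}$ is a point mass, then $b_{s,a}(V)\ge(\max V-P_{s,a}V)/N$.

Condition (O3) says that $N$ samples do not rule out a transition of probability $1/N$.

## 3 Technical Overview

**Why Optimism Procrastinates.** Suppose that a state has looped to itself $N$ times. An optimist believes that it leads to a prize at rate $1/N$, so about $N\log H$ steps there should suffice. If time has any other use, the optimist goes there only for the last $N\log H$ steps. The attempt fails and multiplies $N$ by just $O(\log H)$. It is then repeated about $\log H/\log\log H$ times.

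**The Benefit of Sampling.** Posterior sampling also procrastinates, but it draws the rate from the posterior. A failed attempt refutes that rate and all faster ones. These typically carry half of the remaining posterior mass, however many scales the prior spans. More generally, a costly experiment has to set a record, and $K$ exchangeable samples set only $O(\log K)$ records. We express this through potentials $F_k\le\beta y_k$ that decrease by $y_k^2$ per episode, which forces $y_k=O(\beta/k)$.

**Real and Imagined Trajectories.** The record argument needs the real trajectory to carry out the experiment that the sampled model imagines. For transitions seen a moderate number of times, we compare the two trajectories by a likelihood ratio. This comparison fails once a transition is used far more often than it has been observed.

For transitions seen very often, we use stability under multiplicative perturbations instead. The regret depends only logarithmically on the stability constant $\Gamma$. For a short sequence of stationary policies, $\Gamma$ is free of $H$. For arbitrary Markov policies, a theorem on branching programs gives $\Gamma=(\log H)^{O(S)}$.

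## 4 Main Algorithm

> **Algorithm 1: Posterior Sampling.** For $k=1,\dots,K$:
> 1. Draw $P_k$ from the posterior given $\mathcal H_k$.
> 2. Compute $\pi_k=\pi(P_k)$ with the planner.
> 3. Run $\pi_k$ for the whole episode.

**Exact Planner.** It returns a Markov policy that is optimal from every state and step. Ties are broken by any fixed measurable rule.

**Staged Planner.** A *$J$-stage policy* keeps a counter $j$, initially $1$. After each step the counter increases independently with probability $\kappa$, until it reaches $J$. In stage $j$ the policy follows a stationary policy.

Let $\alpha=1/(4SK)$ and $J_0=K^2/\alpha^2$. If $H<2J_0$, the planner returns the optimal policy, viewed as an $H$-stage policy with $\kappa=1$. Otherwise it sets $J=J_0$, $\kappa=J/((1-\alpha)H)$ and $W_{J+1}=0$. It then returns the greedy policies of the discounted problems
$$W_j(s)=\max_a\{r(s,a)+\kappa P_{s,a}W_{j+1}+(1-\kappa)P_{s,a}W_j\},\qquad j=J,\dots,1.$$
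Replacing a deadline by memoryless stages is a classical device (Carr, 1998).

**Lemma 3.** *Both planners satisfy $W(P,\pi(P))\ge\mu V^*_{P,1}-5/K$.*

A *marking* labels each step of a trajectory independently as red, blue or unmarked, with probabilities that depend only on its transition. For a fixed policy and marking, let $\mathrm{red}(Q)$ be the probability under the kernel $Q$ that some step is marked and the first mark is red.

**Lemma 4 (Stability).** *If $Q,Q'$ are $\epsilon$-close and $\epsilon\le1$, then $|\mathrm{red}(Q)-\mathrm{red}(Q')|\le\Gamma\epsilon$. Here $\Gamma=(C\log H)^{S+2}$ for Markov policies, and $\Gamma=4(SJ+2)$ for $J$-stage policies.*

Both lemmas are proved in Appendix B.

## 5 Regret Analysis

Take $\Gamma$ from Lemma 4 for the planner in use. With a large enough $C$, set
$$\iota=C\log(SAK\log\Gamma),\qquad m=(16\iota)^3,\qquad n_0=m\Gamma^2K^4,\qquad B=3mS^2A\log(3n_0).$$

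**Lemma 5.** *We have $\sum_{k\le K}\mathbb E\min\{X_k(\tau_k),1/B\}\le CSA\log K$.*

This is the pigeonhole bound with $\log K$ in place of $\log(KH)$, after truncation at $1/B$. Appendix C proves it.

**Lemma 6.** *For $1/K\le\lambda\le1/C$, the Bayesian regret is at most*
$$CK\lambda+C\Big(\frac{\log(SAK)}\lambda+B\Big)\sum_{k\le K}\mathbb E\min\{X_k(\tau_k),1/B\}.$$

Appendix D proves this by a variance-aware analysis.

*Proof of Theorem 2.* Take $\lambda=\sqrt{SA/K}\,\log(SAK)$. If $\lambda>1/C$, the trivial bound $K$ suffices. Otherwise the two lemmas give regret at most $C\sqrt{SAK}\log(SAK)+CSAB\log K$. We have $B\le CS^2A\iota^3(\iota+\log\Gamma)$. Finally, $\log\Gamma\le CS\log\log H$ for the exact planner, and $\log\Gamma\le C\log(SK)$ for the staged planner. ∎

## 6 Conclusion

The logarithm in the pigeonhole bound is a real cost of optimistic value iteration, and posterior sampling avoids it without collecting initial samples. We do not know whether the $\log\log H$ term is necessary under exact planning. Our lower bound also does not cover optimism combined with the staged planner. A further question is whether a single explicit prior gives a horizon-free worst-case guarantee.

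## References

- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
- P. Carr. Randomization and the American put. *Review of Financial Studies*, 1998.
- E. Chattopadhyay, P. Hatami, O. Reingold, A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. STOC, 2018.
- N. Jiang, A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
- Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
- I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
- I. Osband, B. Van Roy. Why is posterior sampling better than optimism for reinforcement learning? ICML, 2017.
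- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- M. Strens. A Bayesian framework for reinforcement learning. ICML, 2000.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- R. Wang, S. S. Du, L. F. Yang, S. M. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? NeurIPS, 2020.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
- Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
- R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
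- *Horizon-free tabular reinforcement learning is harder than contextual bandits.* arXiv:2612.21737, 2026.

## A Technical Lemmas

We repeatedly use *posterior symmetry*: given $\mathcal H_k$, the kernels $P^*$ and $P_k$ are independent and identically distributed.

Let $\hat P_{s,a}$ be the empirical distribution after adding one fictitious observation of a fixed state. Its denominator is then $N=N_k(s,a)$.

**Lemma 7.** *Fix the true kernel $P$, a pair $(s,a)$, a vector $\psi\in[-1,1]^S$, $\eta\in(0,1/2]$ and $\iota\ge1$. With probability at least $1-2\log_2(2/\eta)e^{-\iota}$, for all episodes and all $\lambda\in[\eta,1/2]$,*
$$|(\hat P_{s,a}-P_{s,a})\psi|\le\lambda\mathbb V(P_{s,a},\psi)+\frac{3\iota}{\lambda N}.$$

*Proof.* Let $\Sigma_n$ be the centered sum of $\psi$ over the first $n$ samples. Since $e^x\le1+x+x^2$ on $[-1,1]$, the processes $\exp(\pm\lambda\Sigma_n-\lambda^2n\mathbb V)$ are supermartingales. Apply Ville's inequality for every dyadic $\lambda\in(\eta/2,1/2]$, and round other values of $\lambda$ down. The fictitious observation adds at most $2/N$. ∎

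The next lemma adds a drift term to the total-deviation bound of Zhou et al. (2026), and uses their potential. Write $\mathbb E_h$ for conditional expectation at step $h$. For a stopping time $T\le H+1$, write $\langle x\rangle=\mathbb E\sum_{h<T}x_h$.

**Lemma 8.** *Let $Y_h=\gamma_h(u_h)$ be adapted, where $u_h$ takes $M$ values and each $\gamma_h(u)\in[0,1]$ is deterministic and non-increasing in $h$. Put $\varepsilon_h=(\mathbb E_hY_{h+1}-Y_h)^+$ and $d_h=\mathbb E_h|Y_{h+1}-\mathbb E_hY_{h+1}|$. Then*
$$\langle\mathrm{Var}_hY_{h+1}\rangle\le3+2\langle\varepsilon\rangle,\qquad\langle d\rangle\le2M(1+\langle\varepsilon\rangle).$$

*Proof.* The first bound follows by summing
$$\mathrm{Var}_hY_{h+1}\le\mathbb E_hY_{h+1}^2-Y_h^2+2(Y_h-\mathbb E_hY_{h+1}+\varepsilon_h).$$
For the second, consider $\sum_u\min\{Y_h,\gamma_h(u)\}\in[0,M]$. By monotonicity and concavity, each summand has conditional drift at most $\varepsilon_h$. The summand with $u=u_h$ has drift at most $-\mathbb E_h(Y_h-Y_{h+1})^+\le\varepsilon_h-d_h/2$. Sum over $h<T$. ∎

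**Lemma 9.** *For $1\le k_0\le k\le K$, suppose that $y_k\ge0$ is non-increasing, that $F_k\le\beta y_k$ and $F_{k+1}\ge0$, and that $F_k-F_{k+1}\ge y_k^2-\beta^2/K^2$. Then $y_k\le5\beta/(k-k_0+1)$.*

*Proof.* Let $M=\max_t(t+1)y_{k_0+t}$ be attained at $t$. Sum the hypothesis from $k_0+\lfloor t/2\rfloor$ to $k_0+t$. There are at least $(t+1)/2$ terms, and the initial potential is at most $2\beta M/(t+1)$. Hence $M^2\le4\beta M+\beta^2$. ∎

## B Structural Lemmas for the Planners

*Proof of Lemma 3.* Only the staged planner with $H\ge2J_0$ needs proof. Let $v_t$ be the optimal $t$-step value. The increments $v_t-v_{t-1}$ are non-negative. Their sup norms are non-increasing, and sum to at most $S$ over $t\le H$. So $\|v_t-v_{t-1}\|_\infty\le S/t$ for $t\le H$. Also $v_t\le\lceil t/H\rceil$ for all $t$.

Let $T$ be the total duration of $J$ geometric stages. It has mean $(1-\alpha)H$ and variance at most $H^2/J$. Hence $\Pr(|T-\mathbb ET|>\alpha H)\le K^{-2}$.

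The returned policy maximizes the expected reward up to time $T$. Comparison with the optimal policy for horizon $\lceil(1-2\alpha)H\rceil$ shows that this reward is at least $\mu v_H-4S\alpha-K^{-2}$. Conditioning on the counter, the part collected after step $H$ is at most $\mathbb E[(2T/H)\mathbf 1\{T>H\}]$. By Cauchy–Schwarz this is at most $3/K$. ∎

*Proof of Lemma 4.* The multiplicative performance difference lemma of Zhang et al. (2022) states the following. For $\epsilon$-close chains on $n$ states with the same initial distribution, the expected totals of a non-negative reward over any horizon differ by a factor of at most $e^{4n\epsilon}$.

For a $J$-stage policy, apply this with horizon $H+1$ to the chain on state–stage pairs with two extra states. A red mark leads to a state of reward $1$ and then to a sink. A blue mark leads directly to the sink. Both totals are at most $1$, so they differ by at most $1-e^{-4n\epsilon}\le4n\epsilon$.

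For Markov policies we use the level-one case of the Fourier bound of Chattopadhyay et al. (2018), which descends from Brody and Verbin (2010). It states that if $f:\{\pm1\}^H\to\{0,1\}$ is computed by an ordered read-once branching program of width $w$, then $\sum_h|\mathbb E[f(x)x_h]|\le(C\log H)^w$ for uniform $x$.

Let $Q_t=(1-t)Q+tQ'$. Since $|Q'-Q|\le2\epsilon Q_t$, both $Q^\pm=Q_t\pm(Q'-Q)/(2\epsilon)$ are kernels. Using $Q^{x_h}$ at step $h$, with independent signs $x_h$ of mean $2\epsilon u$, simulates $Q_{t+u}$. Fix all randomness other than the signs. The event defining $\mathrm{red}$ is then computed by a program of width $S+2$. Differentiating at $u=0$ and averaging gives $|\frac d{dt}\mathrm{red}(Q_t)|\le2\epsilon(C\log H)^{S+2}$. Integrate over $t$. ∎

## C Proof of Lemma 5

### C.1 Alarms and Plausible Models

Put $\delta=K^{-2}$ and $\Lambda=8Sm\le B$. We omit the episode index when it is fixed.

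A transition is *unknown* if $n(e)\le m$ and *known* otherwise. It is *saturated* if $n(e)\ge n_0$. Each use of $e$ raises an independent *alarm* with probability
$$q(e)=\min\{1,m/n(e)\}\,\mathbf 1\{n(e)<n_0\}.$$
Alarms exist only in the analysis. Define
$$\sigma(\tau)=\prod_h(1-q(e_h)),\qquad w(P,\pi)=1-\mathbb E_{P,\pi}\,\sigma.$$
The weight $\sigma_k(\tau)$ is non-decreasing in $k$. Split the alarm probability as $w=u_0+\sum_iu_i$. Here $u_0$ is the probability that the first alarm is on a known transition. For a state–action pair $i$, the term $u_i$ is the probability that it is on an unknown transition out of $i$.

Real alarms consume the budget
$$B_k=3m\sum_e\log\frac{2n_0+m}{\min\{n_k(e),2n_0\}+m}\in[0,B].$$
Indeed, $z$ uses of an unsaturated $e$ lower its contribution by at least $2m\min\{z/(n(e)+m),1/2\}\ge\min\{zq(e),1\}$. Therefore
$$B_k-B_{k+1}\ge1-\sigma_k(\tau_k).\tag{1}$$

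Call $P$ *plausible* if, for all $e=(s,a,s')$ and all $\lambda\in[n_0^{-1/2},1/2]$,
$$|n(e)-N(s,a)P(e)|\le\lambda N(s,a)P(e)+4\iota/\lambda.$$
By Lemma 7 and posterior symmetry, each of $P^*$ and $P_k$ is plausible in episode $k$ with probability at least $1-\delta$.

Let $\rho_P(s,a)$ be the mass of the unknown transitions out of $(s,a)$. For plausible $P$, the choice $\lambda=1/2$ gives $NP(e)\le4\max\{m,n(e)\}$. Hence
$$\rho_P(s,a)\le\frac{\Lambda}{2N(s,a)}.\tag{2}$$
For known $e$, the choice $\lambda=\sqrt{\iota/\min\{n(e),n_0\}}$ then gives
$$N(s,a)P(e)=n(e)\exp(\epsilon_P(e)),\qquad|\epsilon_P(e)|\le16\sqrt{\iota/\min\{n(e),n_0\}}.\tag{3}$$

The *cut model* $\bar P$ is $P$ conditioned on known transitions. Rows with no known transition become self-loops. Run $\bar P$, and at each step declare a *$P$-exit* independently with probability $\rho_P(s_h,a_h)$. Up to the first exit, this has the law of a trajectory of $P$ up to its first unknown transition.

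### C.2 Comparing Two Plausible Models

**Lemma 10.** *Let $P,P'$ be plausible, and let $\pi$ belong to the planner's policy class. For $\theta(s,a)\ge0$, let $\phi(\tau)=1-\exp(-\sum_h\theta(s_h,a_h))$. With the convention $\rho_P(0)=\rho_{P'}(0)=0$, we have*

*(a) $\sum_{i:\rho_{P'}(i)\le\rho_P(i)}u_i(P',\pi)\le8w(P,\pi)+\delta$, where the sum includes $i=0$;*

*(b) $\mathbb E_{P',\pi}[\sigma\phi]\le8\,\mathbb E_{P,\pi}[\phi]+8w(P,\pi)+\delta$;*

*(c) $\mathbb E_{P',\pi}[\sigma\phi\,\mathbf 1\{X\le1/\Lambda\}]\le16\,\mathbb E_{P,\pi}[\phi]+2\delta$.*

*Proof.* We first show that every marking that marks each $e$ with probability at least $q(e)$ satisfies
$$\mathrm{red}(\bar P')\le8\,\mathrm{red}(\bar P)+\delta.\tag{4}$$
Form $\tilde P$ from $\bar P$ by resetting $\epsilon_P(e)$ to zero on saturated transitions and renormalizing. Form $\tilde P'$ in the same way. By (3) and Lemma 4, each replacement changes $\mathrm{red}$ by at most $32\Gamma\sqrt{\iota/n_0}\le\delta/20$.

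Let $\xi=\epsilon_{P'}-\epsilon_P$ on known unsaturated transitions, and $\xi=0$ elsewhere. By (3), $\iota^2\xi^2\le q/4$. Let $\mathsf E$ denote the average over one row of $\tilde P'$. Within that row, $\tilde P'/\tilde P=e^\xi\,\mathsf Ee^{-\xi}\le e$. Using $e^x\le1+x+x^2$ and $e^{\iota\xi}\ge0.6$, we obtain
$$\mathsf E\big[(\tilde P'/\tilde P)^\iota(1-q)\big]\le\exp\big(\mathsf E[\iota\xi+\iota^2\xi^2-0.6q]+\iota\,\mathsf E[-\xi+\xi^2]\big)\le1.$$

Let $L_h$ be the likelihood ratio of the first $h$ steps. Then $L_h^\iota\mathbf 1\{\text{no mark up to }h\}$ is a supermartingale under $\tilde P'$. By Ville's inequality, outside an event of probability $e^{-\iota}\le\delta/2$, the likelihood ratio up to and including the first mark is at most $e^2$. Hence $\mathrm{red}(\tilde P')\le e^2\mathrm{red}(\tilde P)+\delta/2$, which gives (4).

(a) Mark alarms and $P'$-exits, with exits taking priority. Color a mark red if its index occurs in the sum. The sum then equals $\mathrm{red}(\bar P')$. Couple $P$-exits and $P'$-exits monotonically. A red mark implies an alarm or a $P$-exit, so $\mathrm{red}(\bar P)\le w(P,\pi)$.

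(b) Color each step red with probability $1-e^{-\theta(s_h,a_h)}$. Color it blue if it is not red and raises an alarm. Then $\mathbb E_{P'}[\sigma\phi]\le\mathbb E_{\bar P'}[\sigma\phi]\le\mathrm{red}(\bar P')$. A $P$-exit has probability at most $w(P,\pi)$, so $\mathrm{red}(\bar P)\le\mathbb E_P[\phi]+w(P,\pi)$.

(c) Use the marking of (b), and also color non-red $P$-exits blue. By (2), a trajectory with $X\le1/\Lambda$ has no $P$-exit with probability at least $1/2$. So the left side is at most $2\,\mathrm{red}(\bar P')$. A first mark that is red occurs no later than the first $P$-exit, so $\mathrm{red}(\bar P)\le\mathbb E_P[\phi]$. ∎

### C.3 Counting Records

In episode $k$, write $P=P^*$ and $P'=P_k$. Draw one auxiliary trajectory $\tau^*$ from $(P^*,\pi(P^*))$, shared by all episodes and independent of the run given $P^*$. Draw a fresh $\tau'$ from $(P_k,\pi_k)$. Given $\mathcal H_k$, the pairs $(P,\tau^*)$ and $(P',\tau')$ are i.i.d.

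We use the following consequence of symmetry and Jensen's inequality. If $(a,z)$ and $(a',z')$ are conditionally i.i.d. and $a\ge0$, then
$$\mathbb E[aa'\mathbf 1\{z\le z'\}]\ge\tfrac12(\mathbb Ea)^2.\tag{5}$$
Each application of Lemma 10 below loses a further $2\delta$ for implausibility.

**Step 1: alarms become rare.** Let $y_k=\mathbb E[1-\sigma_k(\tau^*)]$ and
$$F_k=16(SA+1)\,\mathbb E[B_k(1-\sigma_k(\tau^*))].$$
Abbreviate $u_i=u_i(P,\pi(P))$ and $u_i'=u_i(P',\pi_k)$. By (1), Lemma 10(a), (5) and Cauchy–Schwarz,
$$\frac{F_k-F_{k+1}}{16(SA+1)}\ge\mathbb E[w(P,\pi(P))\,w(P,\pi_k)]\ge\frac18\Big(\sum_i\mathbb E[u_iu_i'\mathbf 1\{\rho_{P'}(i)\le\rho_P(i)\}]-3\delta\Big)\ge\frac{y_k^2}{16(SA+1)}-\frac{3\delta}8.$$
Lemma 9 with $\beta=16(SA+1)B$ gives
$$\mathbb E[1-\sigma_k(\tau^*)]\le CSAB/k.\tag{6}$$

**Step 2: visit counts catch up.** Fix a pair $i$, and let $Z(\tau)$ count its visits. Fix $L\ge1$ and a weight function $\omega(\tau)\in[0,1]$ determined by $\mathcal H_{k_0}$. For $k\ge k_0$, put
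$$x_k=\frac{Z(\tau^*)}{Z(\tau^*)+N_k(i)/L},\qquad y_k=\mathbb E[\omega(\tau^*)x_k],\qquad\phi(\tau)=\frac{Z(\tau)}{Z(\tau)+Z(\tau^*)+N_k(i)/L}.$$
Since $N_{k+1}(i)=N_k(i)+Z(\tau_k)$, we have
$$L(x_k-x_{k+1})\ge x_k\phi(\tau_k).\tag{7}$$
If $Z(\tau^*)\le Z(\tau')$, then $\phi(\tau')\ge\frac12Z(\tau')/(Z(\tau')+N_k(i)/L)$. So (5) gives
$$\mathbb E[\omega(\tau^*)x_k\,\omega(\tau')\phi(\tau')]\ge y_k^2/4.\tag{8}$$
Lemma 10(b,c) applies to this $\phi$ conditionally on $\tau^*$, because
$$\frac z{z+t}=\int_0^\infty te^{-t\theta}(1-e^{-\theta z})\,d\theta.$$

We use these facts twice, with episodes $k_1\le k_2$.

First take $L=\Lambda$, $k_0=k_1$ and $\omega=\omega_1:=\sigma_{k_1}\le\sigma_k$. Let $F_k=32\,\mathbb E[(\Lambda+B_k)\omega(\tau^*)x_k]$. By (1), (7), Lemma 10(b) and (8),
$$F_k-F_{k+1}\ge32\,\mathbb E\big[\omega(\tau^*)x_k\,(\phi(\tau_k)+w(P,\pi_k))\big]\ge y_k^2-12\delta.$$
Lemma 9 gives $y_{k_2}\le CB/(k_2-k_1+1)$. If $X_{k_2}(\tau^*)>1/\Lambda$, then the values of $x_{k_2}$ over all pairs sum to more than $1/2$. Therefore
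$$\mathbb E[\omega_1(\tau^*)\mathbf 1\{X_{k_2}(\tau^*)>1/\Lambda\}]\le\frac{CSAB}{k_2-k_1+1}.\tag{9}$$

Next take $L=1$, $k_0=k_2$ and $\omega=\omega_2:=\omega_1\mathbf 1\{X_{k_2}\le1/\Lambda\}$. Then $\omega_2\le\sigma_k\mathbf 1\{X_k\le1/\Lambda\}$. By (7), Lemma 10(c) and (8), the potential $F_k=64y_k$ satisfies $F_k-F_{k+1}\ge y_k^2-16\delta$. Thus $y_k\le C/(k-k_2+1)$. Where $\omega_2(\tau^*)>0$, we have $Z(\tau^*)/N_k(i)\le2x_k$. Summing over pairs gives
$$\mathbb E[\omega_2(\tau^*)X_k(\tau^*)]\le\frac{CSA}{k-k_2+1}.\tag{10}$$

**Step 3: putting all together.** Choose $k_1=\lceil k/3\rceil$ and $k_2=\lceil2k/3\rceil$. We have $\min\{1,BX_k\}\le(1-\omega_1)+(\omega_1-\omega_2)+B\omega_2X_k$. So (6), (9) and (10) give
$$\mathbb E\min\{1,BX_k(\tau^*)\}\le CSAB/k.$$
By symmetry, this bound and (6) also hold for $\tau'$.

Apply Lemma 10(b) with $P$ and $P'$ exchanged, with $\pi=\pi_k$ and with $\phi=1-e^{-BX_k}$. Using (1),
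$$\mathbb E\phi(\tau_k)\le\mathbb E[1-\sigma_k(\tau_k)]+8\,\mathbb E\phi(\tau')+8\,\mathbb E[1-\sigma_k(\tau')]+3\delta\le\mathbb E[B_k-B_{k+1}]+\frac{CSAB}k.$$
Finally, $\min\{1,BX_k\}\le2\phi$. Sum over $k$ and divide by $B$. ∎

## D Proof of Lemma 6

**Notations.** Condition on $\mathcal H_k$, $P=P^*$ and $P'=P_k$, and run $\pi_k$ under $P$. Put $J=1$ for the exact planner.

Let $U_h(s,j)$ be the value of $\pi_k$ under $P'$ from state $s$ and stage $j$. It lies in $[0,1]$. It is non-increasing in $h$, because the policy is either optimal or stationary on state–stage pairs. Define
$$f_h=\mathbb E[U_{h+1}(\cdot,j_{h+1})\mid j_h],\qquad g_h=V^*_{P,h+1}.$$
Kernels below are evaluated at $(s_h,a_h)$, and $N=N_k(s_h,a_h)$.

Let $T$ be the first step at which the running sum of $1/N$ exceeds $1/B$, or $H+1$ if there is none. Let $\bar X=\mathbb E\min\{X_k(\tau_k),1/B\}$. Then $\langle1/N\rangle\le\bar X$ and $\Pr(T\le H)\le B\bar X$.

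Let $R=\mu V^*_{P,1}-W(P,\pi_k)$ and $\mathcal E=\langle|(P'-P)f|\rangle$. Telescoping $U_h(s_h,j_h)$ gives
$$W(P',\pi_k)-W(P,\pi_k)\le\mathcal E+B\bar X.\tag{11}$$

**Concentration.** We follow the discretization of Zhou et al. (2026). Put $\eta=1/(SJK)$, $\zeta=\eta/S$ and $\iota_0=C\log(SAK)$.

Each kernel $Q$ determines $J+1$ monotone sequences of vectors: its optimal values, and the vectors $f_h$ of its own plan, one sequence for each stage. Rounding down to multiples of $\zeta$ leaves at most $(J+1)(S/\zeta+1)$ vectors $v^\circ$. For each row of $Q$, let $\psi$ be $v^\circ-Qv^\circ$ with every coordinate moved toward zero by $2\zeta$, stopping at zero.

Call $Q$ *accurate* if it satisfies the inequality of Lemma 7, with parameters $\eta$ and $\iota_0$, for all these $\psi$ and all indicators of states. By that lemma and posterior symmetry, $P$ and $P'$ are both accurate except with unconditional probability $1/K$. Suppose that they are.

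Let $v$ be a vector in one of the sequences of $Q\in\{P,P'\}$, and put $c=v-Qv$. The corresponding $\psi$ satisfies $|\psi|\le|c|$ and $|c-\psi|\le\min\{4\zeta,|c|\}$. Use parameter $\lambda$ for $\psi$, and parameter $\eta$ for each coordinate of $c-\psi$. This gives
$$|(\hat P-Q)v|\le\lambda\mathbb V(Q,v)+\eta\mathbb D(Q,v)+C\iota_0/(\lambda N).\tag{12}$$
For any $v\in[-1,1]^S$, use parameter $\max\{\eta,|v(s')-Pv|/8\}$ in coordinate $s'$. This gives
$$|(\hat P-P)v|\le\tfrac18\mathbb V(P,v)+\eta\mathbb D(P,v)+24S\iota_0/N.\tag{13}$$
Parameter $1/2$ gives $P'\le3P+24\iota_0/N$ entrywise. Hence $\mathbb V(P',f)\le3\mathbb V(P,f)+CS\iota_0/N$ and $\mathbb D(P',f)\le6\mathbb D(P,f)+CS\iota_0/N$.

In the manner of Azar et al. (2017), write
$$(P'-P)f=(P'-\hat P)f+(\hat P-P)g+(\hat P-P)(f-g).$$
Apply (12) to the first two terms and (13) to the third. With all variances and deviations now taken under $P$,
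$$|(P'-P)f|\le C\lambda(\mathbb Vf+\mathbb Vg)+C\eta(\mathbb Df+\mathbb Dg)+\frac{C(1/\lambda+S)\iota_0}N+\tfrac18\mathbb V(f-g).\tag{14}$$

**Summation.** Apply Lemma 8 to $U_h(s_h,j_h)$, for which $\varepsilon_h\le|(P'-P)f_h|$. Apply it also to $V^*_{P,h}(s_h)$, for which $\varepsilon_h=0$. Averaging over the next stage only reduces variance and deviation, so
$$\langle\mathbb Vf+\mathbb Vg\rangle\le6+2\mathcal E,\qquad\langle\mathbb Df+\mathbb Dg\rangle\le2SJ(2+\mathcal E).$$

Let $D_h=U_h(s_h,j_h)-V^*_{P,h}(s_h)$. Then $D_h-\mathbb E_hD_{h+1}$ equals $(P'-P)f_h$ minus the optimality gap of $a_h$ under $P$. These gaps are non-negative and have expected total $R$. Telescoping $D_h^2$ therefore gives
$$\langle\mathbb V(f-g)\rangle\le\mathbb ED_T^2+2\langle|D_h-\mathbb E_hD_{h+1}|\rangle\le B\bar X+2\mathcal E+2R.$$

Insert these bounds into (14). Since $SJ\eta\le\lambda\le1/C$ and $S\iota_0\le CB$, the terms in $\mathcal E$ can be absorbed on the left, leaving
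$$\mathcal E\le\tfrac12R+C\lambda+C(\iota_0/\lambda+B)\bar X.\tag{15}$$

Now remove the conditioning. Posterior symmetry and Lemma 3 give $\mathbb ER\le5/K+\mathbb E[W(P',\pi_k)-W(P,\pi_k)]$. Use (11) and (15) when both kernels are accurate, and the bound $1$ otherwise. We obtain $\mathbb ER\le C\lambda+C(\iota_0/\lambda+B)\,\mathbb E\bar X$. Sum over $k$. ∎

## E Proof of Theorem 1

**The instance.** Let $p=1/(C_0\ell^2)$ for a large absolute constant $C_0$. The states are home, trap, prize and sink. An episode starts at home or at the sink with equal probability. There are three actions at home:

- *wait* pays $1/(2H)$ and stays at home;
- *cash* pays $p/2$ and moves to the sink;
- *try* pays $0$, and moves to the trap with probability $p$ and to the sink otherwise.

The other states have one action. The trap and the sink are absorbing and pay $0$. The prize pays $1$ and moves to the sink, but it is unreachable. From home, the optimal policy waits $H-1$ times and then cashes. An episode from home that does not cash has regret at least $p/4$.

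Only *try* is random. It has two outcomes and is used at most $K$ times. So Bernstein's inequality and its empirical version give (O1) and (O2) for MVP, and for the second stage of Zhang et al. (2022), with $\ell=O(\log(1/\delta))$ whenever their confidence parameter satisfies $\delta\le1/(CK)$. The $1/N$ terms in their bonuses and confidence sets give (O3).

We work on the event that (O1)–(O3) hold. Let $v_t$ be the algorithm's value with $t$ steps left, and let $N$ be the count of the trap. By (O1), $v_t$ is non-decreasing in $t$, and
$$v_{t+1}(\text{home})\ge\min\{1,\ v_t(\text{home})+1/(2H)\}.\tag{16}$$
Since $v_t(\text{prize})=1$ for $t\ge1$, condition (O3) gives
$$1-v_t(\text{trap})\le e^{-(t-1)/N}.\tag{17}$$
Call an episode *settled* if the sink has count at least $100\ell H$ and *try* has count at least $100\ell^2$.

**Lemma 11.** *In a settled episode, try is played only when at most $CN\log H$ steps are left.*

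*Proof.* Let $G_t$ be the value of *try* with $t$ steps left. By (O1), the value of the sink grows by at most $1/(100H)$ per step, and $G_t\le p+0.07<1$.

Suppose that *try* is greedy with $t+1$ steps left. Put $d_j=G_{t+1}-G_j\ge0$ for $j\le t$. By (16), $d_t\ge1/(2H)$.

For $2\le j\le t$, consider the vector $v_t-v_{j-1}$. It is zero at the prize and at most $d_{j-1}$ at home. At the trap and the sink it is at most
$$\epsilon_j=\frac{t-j+1}{100H}+e^{-(j-2)/N}.$$
So (O2) gives $d_j\le1.1\epsilon_j+d_{j-1}/10$. Let $I=\lceil\log_{10}(100H)\rceil$. If $t-I-1\ge N\log(100H)$, then iterating $I$ times gives
$$d_t\le1.1\sum_{i\ge0}10^{-i}\frac{i+2}{100H}+10^{-I}<\frac1{2H}.$$
This is a contradiction. ∎

Thus a settled episode that reaches the trap multiplies $N$ by at most $C\log H$. Put
$$L=\Big\lfloor\frac{\log H}{2\log(C\log H)}\Big\rfloor,\qquad M=\Big\lfloor\frac L{10p}\Big\rfloor.$$
By Hoeffding's and Markov's inequalities, each of the following has probability at least $0.9$.

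1. For every $k$ above an absolute constant, each initial state occurs in at least a third of the first $k$ episodes.
2. None of the first $C_0\ell^2/10$ tries reaches the trap.
3. At most $L$ of the first $M$ tries reach the trap.

Together with (O1)–(O3), all three hold with probability at least $0.6$. Assume that they do. By the first event, only the first $C\ell^2$ tries can be unsettled. For large $C_0$, none of these reaches the trap.

If at least $M$ tries occur, the regret is at least $Mp/4=\Omega(L)$, as required.

Otherwise $N\le(C\log H)^L\le\sqrt H$ throughout. Consider waiting until $\lceil3\sqrt H\rceil+2$ steps are left and then trying. By (16) and (17), in every episode
$$v_H(\text{home})\ge\frac12+0.95p-\frac{3\sqrt H+3}{2H}\ge\frac12+\frac{3p}4.\tag{18}$$

Call an episode from home *good* if its regret is less than $p/4$. A good episode waits at least $H/2$ times and then cashes. Its path is deterministic, so $v_H(\text{home})$ is at most $1/2+p/2$ plus the total surplus along the path.

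After $C\ell/p$ episodes, the sink contributes at most $p/8$ to this surplus. After $j$ good episodes, (O1) bounds the contribution of *wait* and *cash* by $5\ell/\sqrt j$. For $j>(40\ell/p)^2$, a further good episode would contradict (18).

Hence there are at most $C\ell^6$ good episodes. If the constant in the hypothesis on $K$ is large enough, at least $K/4$ episodes have regret at least $p/4$. The regret is then $\Omega(K/\ell^2)$. ∎
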